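# The exact price of tuning multiple quadratic penalties over a polynomial range

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng and Simon bound the cost of tuning $J$ penalty parameters over a polynomially large box by a term of order $\sqrt{\log n/n}$. We determine how far this term can be lowered for quadratic penalties, with fixed $J\ge2$, a fixed design, Gaussian noise and a bounded regression function. Consider oracle inequalities for the in-sample root risk with any fixed leading constant above one. The smallest remainder that can be guaranteed for all designs and quadratic penalties, by any method, is
$$(1+o(1))\,\sigma\sqrt{4(J-1)\log\log n/n}.$$
Half of the constant 4 comes from the size of the box. The other half comes from the size of the signal, and it remains when the box is fixed. If the design and penalties are simultaneously diagonal, the constant is 2. For diagonal problems with no restriction on the penalty parameters, the optimal remainder is $(1+o(1))\sigma\sqrt{2\lfloor J/2\rfloor\log n/n}$. The lower bounds also hold with leading constant one.

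**Keywords:** oracle inequality, minimax lower bound, penalty parameters, local entropy

## 1 Introduction

Consider observations
$$y_i=g^*(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
with fixed covariates and independent $N(0,\sigma^2)$ errors. Given a linear model class $\mathcal G$ and nonnegative quadratic forms $P_1^2,\dots,P_J^2$, the penalized least squares fit is
$$\hat g_\lambda=\arg\min_{g\in\mathcal G}\ \|y-g\|_n^2+\sum_{j=1}^J\lambda_jP_j^2(g),\tag{1}$$
where $\|h\|_n^2=n^{-1}\sum_ih(x_i)^2$. Examples include grouped ridge regression, additive splines and tensor product splines. The best $\lambda$ depends on $g^*$, and we ask how much accuracy is lost by not knowing it.

Feng and Simon (2016, 2020) choose $\lambda$ from $\Lambda=[n^{-\tau_{\min}},n^{\tau_{\max}}]^J$ by a training/validation split. For a broad class of penalties, the error of the chosen fit exceeds the oracle error by at most a multiple of $\sqrt{J\log n/n_V}$, where $n_V$ is the validation sample size. They attribute the logarithm to the growth of $\Lambda$. Like Lecué and Mitchell (2012), they argue by metric entropy. Their bounds leave open whether the logarithm is needed, either by validation or by any other method.

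With one quadratic penalty it is not needed. The fits are then ordered linear smoothers, which can be tuned at the cost of a bounded number of model parameters (Kneip, 1994; Bellec and Yang, 2020). Bellec and Yang also show that a union of $q$ ordered families costs $O(1+\log q)$ parameters. For $M$ unrelated smoothers the worst-case cost is of order $\log M$ (Leung and Barron, 2006; Bellec, 2018). For $J\ge2$, however, the family (1) is not ordered, and a direct discretization of it has polynomial size, which gives $\log n$ again. Nguyen and Nguyen (2026) prove lower bounds for several hyperparameters in a different setting, where one value of $\lambda$ is learned from many problem instances.

We find the exact first-order cost for $J\ge2$ quadratic penalties over such boxes, for in-sample risk, bounded signals and any leading constant above one. In the worst case it is $4(J-1)\log\log n$ model parameters, with no restriction on the number of predictors. The lower bound comes from an example with $J-1$ weighted ridge penalties and one penalty that shrinks coefficients toward a common value. The example also shows that the cost can diverge when $\Lambda$ does not grow at all.

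Section 2 states the results, Section 3 discusses their scope, and Section 4 contains the proofs.

## 2 Main Result

### 2.1 The Price of Tuning

Let $\mathcal G$ have any finite dimension $p$. Write the values of $g$ at the design points as $X\beta$, and write $nP_j^2(g)=\beta^\top K_j\beta$. We call $(X,K_1,\dots,K_J)$ a *problem*, and we require only that $K_j\succeq0$ and $X^\top X+\sum_jK_j\succ0$. The fitted values are $S_\lambda y$, where
$$S_\lambda=XH_\lambda^{-1}X^\top,\qquad H_\lambda=X^\top X+\sum_j\lambda_jK_j.$$
A problem is *diagonal* if $X^\top X,K_1,\dots,K_J$ are all diagonal in some basis of $\mathcal G$. Weighted ridge regression with an orthogonal design is an example.

We measure responses in units of $\sigma$, so that $y\sim N(\theta,I_n)$ with $\theta_i=g^*(x_i)/\sigma$. An error of $\Delta$ in the Euclidean norm $\|\cdot\|$ then corresponds to an error of $\sigma\Delta/\sqrt n$ in $\|\cdot\|_n$. We assume $\|g^*\|_n\le G$, that is,
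$$\theta\in\Theta=\{\|\theta\|\le R\},\qquad R=G\sqrt n/\sigma.$$
The *root risk* of an estimator is $\mathcal R(\hat\theta,\theta)=(\mathbb E\|\hat\theta-\theta\|^2)^{1/2}$. The oracle root risk is
$$r(\theta)=\inf_{\lambda\in\Lambda}\left(\|(I-S_\lambda)\theta\|^2+\|S_\lambda\|_F^2\right)^{1/2}.$$
For a box $\Lambda=[\lambda_{\min},\lambda_{\max}]^J$, put
$$L=\log(\lambda_{\max}/\lambda_{\min}),\qquad B=\log(e+R).$$
We always assume $L\ge1$ and $J\ge2$.

**Definition 1.** *The price $\Delta_n$ of a class of problems, with leading constant $A$, is the infimum of those $\Delta$ for which every problem in the class admits an estimator satisfying*
$$\mathcal R(\hat\theta,\theta)\le A\,r(\theta)+\Delta\qquad\text{for all }\theta\in\Theta.$$

The estimator may depend on the problem, $\Lambda$, $\sigma$ and $G$. It need not be one of the fits (1).

**Theorem 1.** *Fix $J\ge2$, $A>1$ and $G,\sigma>0$, and let $n\to\infty$.*

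*(a) For the class of all problems, and boxes with $1\le L=O(\log n)$,*
$$\Delta_n^2\sim2(J-1)(\log L+\log\log n).$$

*(b) For diagonal problems, and boxes with $L\to\infty$ and $L=O(\log n)$,*
$$\Delta_n^2\sim2(J-1)\log L.$$

*(c) For diagonal problems and $\Lambda=(0,\infty)^J$,*
$$\Delta_n^2\sim2\lfloor J/2\rfloor\log n.$$

*All three lower bounds hold for $A=1$ as well, and they use only signals in the model class.*

For the box of Feng and Simon, $L\asymp\log n$. Parts (a) and (b) then give $4(J-1)\log\log n$ and $2(J-1)\log\log n$. The upper bounds follow from a finite sample inequality.

**Theorem 2.** *Set $M=(LB)^{J-1}$ for an arbitrary problem on a box, $M=L^{J-1}$ for a diagonal problem on a box, or $M=n^{\lfloor J/2\rfloor}$ for a diagonal problem on $(0,\infty)^J$. For each $\eta\in(0,1)$ there is an estimator with*
$$\mathcal R(\hat\theta,\theta)\le(1+\eta)\left(r(\theta)+\sqrt{2\log M}\right)+C\qquad\text{for all }\theta\in\Theta,\tag{2}$$
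*where $C$ depends only on $J$ and $\eta$.*

To prove this, we count only the estimators that are needed near a given point.

**Definition 2.** *A problem has local complexity $(M,c)$ if, for all integers $\ell,\rho\ge1$ and all $\theta_0\in\Theta$, there is a list of at most $M(2\ell\rho)^c$ affine estimators with the following property. Whenever $\theta\in\Theta$, $r(\theta)<\ell$ and $\|\theta-\theta_0\|\le\rho$, some member of the list has root risk at most $\ell+c$ at $\theta$.*

**Lemma 1.** *If a problem has local complexity $(M,c)$ with $M,c\ge1$, then some estimator satisfies (2), with $C$ depending only on $c$ and $\eta$.*

#### 2.1.1 General penalties

**Lemma 2.** *For each $\gamma\in(0,1]$, every problem on a box has local complexity $\big(C(LB)^{(1+\gamma)(J-1)},\,c\big)$, where $C=C(J,\gamma)$ and $c=c(J)$.*

*Proof Sketch.* Along each ray through the origin the bias increases and the variance decreases, so only the $J-1$ ratios $\lambda_j/\lambda_J$ contribute. We divide their range into about $L^{J-1}$ cells. On each cell, $S_\lambda\theta_0$ is within distance one of a polynomial of degree about $B$. Such a polynomial takes at most about $B^{J-1}$ well separated values in a bounded ball. □

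The next lemma shows that both factors can be realized in a single problem.

**Lemma 3.** *Fix $J,G,\sigma$, and suppose $1\le L=O(\log n)$. There are integers $M$ with $\log M\sim(J-1)\log(L\log n)$ for which the following holds. For each $0<t\le\log n$ there is a problem with $p\le M^2+M+1$, together with $\theta_0\in\mathbb R^n$ and orthonormal vectors $e_1,\dots,e_M$, such that the points $\theta_a=\theta_0+te_a$ lie in $\Theta\cap\operatorname{range}(X)$ and*
$$\max_a r(\theta_a)\le1+o(1).$$

In this problem the oracle estimates each $\theta_a$ at the cost of one parameter. When $t$ is a little below $\sqrt{2\log M}$, the data do not reveal $a$, and every estimator makes an error of about $t$.

#### 2.1.2 Diagonal penalties

**Lemma 4.** *A diagonal problem has local complexity $(CL^{J-1},c)$ on a box, and $(Cn^{\lfloor J/2\rfloor},c)$ on $(0,\infty)^J$. The constants depend only on $J$.*

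The exponent $\lfloor J/2\rfloor$ comes from convex geometry. The coordinates that escape shrinkage form a small set cut off by a halfspace in $\mathbb R^J$. Among $n$ points there are only $O(n^{\lfloor J/2\rfloor})$ such sets of any bounded size (Clarkson and Shor, 1989).

### 2.2 Training/Validation Split

We now return to the procedure of Feng and Simon. The data $D$ are split into fixed sets $T$ and $V$. The fit $\hat g_\lambda(\cdot|T)$ solves (1) on $T$, and $\hat\lambda$ minimizes $\|y-\hat g_\lambda(\cdot|T)\|_V$ over $\Lambda=[n^{-\tau_{\min}},n^{\tau_{\max}}]^J$. The exponents are fixed and $\tau_{\min}+\tau_{\max}>0$. We assume that, for some fixed $c_0$,
$$\|g\|_V^2\le n^{c_0}\Big(\|g\|_T^2+\sum_j\lambda_jP_j^2(g)\Big)\qquad\text{for all }g\in\mathcal G,\ \lambda\in\Lambda.\tag{3}$$
This holds if each $P_j^2$ includes their ridge term $w\|g\|_D^2$ with fixed $w>0$. It also holds if $T$ and $V$ have the same covariates.

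**Corollary 1.** *Fix $J\ge2$, $G$ and $\sigma$, and consider signals with $\|g^*\|_T\le G$.*

*(i) Under (3), with probability tending to one,*
$$\|\hat g_{\hat\lambda}(\cdot|T)-g^*\|_V\le\min_{\lambda\in\Lambda}\|\hat g_\lambda(\cdot|T)-g^*\|_V+C\sigma\sqrt{\frac{\log\log n}{n_V}},$$
*where $C$ does not depend on $n$ or on the problem.*

*(ii) Let $\gamma\in(0,1)$ and $n_T=n_V$. There are problems satisfying (3) in which every estimator $\hat g$ based on $D$ has, for some $g^*$ and with probability tending to one,*
$$\|\hat g-g^*\|_V\ge\min_{\lambda\in\Lambda}\|\hat g_\lambda(\cdot|T)-g^*\|_V+(1-\gamma)\,\sigma\sqrt{\frac{2(J-1)\log\log n}{n_V}}.$$
*If $\tau_{\min}>1/2$, this remains true after adding the ridge term with any fixed $w$.*

## 3 Discussion

For $J\ge2$ quadratic penalties and Gaussian noise, the $\log n$ in the bound of Feng and Simon can be replaced by $\log\log n$, and no method can lower it further in the worst case. This strengthens their conclusion that additional penalty parameters are cheap. It also identifies a second source of cost. For diagonal problems on a box, the range of $\Lambda$ accounts for the whole price. For general problems, a large signal magnifies small changes in $\lambda$, and on a polynomial box this doubles $\Delta_n^2$.

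The exact constants are proved for in-sample risk and $A>1$. For $A=1$ we have the lower bounds of Theorem 1 and the matching orders in Corollary 1, but we have not determined the constant. The estimator in Theorem 2 comes from the minimax theorem, and we give no efficient algorithm for it. Our upper bounds do not cover non-quadratic penalties such as the lasso.

## 4 The Proof

Throughout, $d=J-1$, and $C$ denotes a constant that may change from line to line.

### Proof of Lemma 1

We bound Bayes risks by averaging over the amount of data observed, an idea used by Yang and Barron (1999).

Give $\theta$ a finitely supported prior on $\Theta$. Let $Y_t=t\theta+Z_t$, where $Z$ is an independent standard Brownian motion in $\mathbb R^n$. Then $Y_t$ is sufficient for the path up to time $t$, and $Y_1$ has the law of $y$. Let $m(t)=\mathbb E\|\theta-\mathbb E[\theta|Y_t]\|^2$. For a function $U$ of $\theta$, let $m(t|U)$ be the same error when $U$ is also observed. Both are nonincreasing in $t$, and $m(t|U)\le m(t)$.

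Guo, Shamai and Verdú (2005) prove that the mutual information $I(\theta;Y_t)$ equals $\frac12\int_0^tm(u)\,du$. Subtracting the version conditional on $U$ gives
$$\int_0^t\{m(u)-m(u|U)\}\,du=2I(U;Y_t)\le2\operatorname{Ent}(U),\tag{4}$$
where $\operatorname{Ent}$ is Shannon entropy.

*Step 1: the cost of not knowing $U$.* Suppose $m(u|U)\le b^2/u$ for all $0<u\le t$, where $b>0$. We claim that
$$\sqrt{t\,m(t)}\le b+\sqrt{2\operatorname{Ent}(U)}.\tag{5}$$
Let $x=\sqrt{t\,m(t)}$. We may assume $x>b$. Restricting (4) to $[tb^2/x^2,t]$ and using $\log z\le z-1$ gives
$$2\operatorname{Ent}(U)\ge x^2-b^2-2b^2\log(x/b)\ge(x-b)^2,$$
which proves (5).

*Step 2: priors supported on $\{r<\ell\}$.* Fix $\eta\le1/4$. Let $a=\sup_{0<t\le1}\sqrt{t\,m(t)}$, which is finite. For $t\in(0,1]$ put
$$t_1=(1-\eta)t,\qquad s=t_1^{-1/2}\ge1,\qquad\theta_0=\mathbb E[\theta|Y_{\eta t}]\in\Theta,\qquad\rho=1+\lfloor\|\theta-\theta_0\|/s\rfloor.$$
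Then $\mathbb E\rho\le1+\sqrt{t_1m(\eta t)}\le1+a/\sqrt\eta$.

Condition on $Y_{\eta t}$. The increments $Y'_u=Y_{\eta t+u}-Y_{\eta t}$ form a new experiment, whose prior is the current posterior. We have $r(\theta/s)\le r(\theta)<\ell$. Hence the list for $(\ell,\rho,\theta_0/s)$ contains a map $y\mapsto Sy+h$ with root risk at most $\ell+c$ at $\theta/s$. Let $U$ record $\rho$ and the position of this map in its list.

Given $U$, the estimator $SY'_u/u+sh$ has mean squared error
$$s^2\|(S-I)\theta/s+h\|^2+\|S\|_F^2/u\le(\ell+c)^2/u\qquad(u\le t_1).$$
Since $\sum_{\rho\ge1}1/(2\rho^2)<1$, the entropy of $U$ given $Y_{\eta t}$ is at most $\log M+(c+2)\,\mathbb E[\log(2\ell\rho)\mid Y_{\eta t}]$. Apply (5) conditionally, take $L^2$ norms over $Y_{\eta t}$, and use Jensen's inequality:
$$\sqrt{(1-\eta)t\,m(t)}\le\ell+c+\sqrt{2\log M}+\sqrt{2(c+2)\log\{2\ell(1+a/\sqrt\eta)\}}.$$
The last term is at most $\eta(\ell+a)+C$, with $C=C(c,\eta)$. Taking the supremum over $t$ and solving for $a$ gives
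$$a\le b_\ell:=\frac{(1+\eta)\ell+\sqrt{2\log M}+C}{1-2\eta}.$$

*Step 3: general priors.* Take $U=\lfloor r(\theta)\rfloor+1$. Comparison with the distribution $(2^{-\ell})_{\ell\ge1}$ gives $\operatorname{Ent}(U)\le\mathbb EU$. Restrict (4), with $t=1$, to $[1-\eta,1]$, and apply Step 2 conditionally on $U$. Since $U\le b_U$,
$$m(1)\le m(1-\eta|U)+\frac{2\,\mathbb EU}{\eta}\le\mathbb E\,\phi(\theta),\qquad\phi(\theta)=\Big(\frac{b_U}{\sqrt{1-\eta}}+\frac1\eta\Big)^2.$$

The estimators with values in $\Theta$ form a weakly compact convex subset of $L^2(N(0,I);\mathbb R^n)$. On this set the mean squared error at each $\theta$ is convex and norm continuous, so it is weakly lower semicontinuous. By the minimax theorem (Fan, 1953), the bound for all finitely supported priors yields one estimator with $\mathcal R(\hat\theta,\theta)^2\le\phi(\theta)$ on all of $\Theta$. Replacing $\eta$ by a small multiple of itself gives (2). □

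### Proof of Lemma 2

Covering a smooth image through polynomial approximation is an idea of Yomdin (1987). We need a bound that does not depend on the dimension of the target space.

**Lemma 5.** *Let $\Phi:\mathbb R^k\to\mathbb R^{k'}$ be a polynomial map of degree at most $q$, where $q\ge1$. Suppose that $N$ points of its image lie in a ball of radius $b\ge1$ and have pairwise distances at least one. Then $N\le C(k,\gamma)(qb)^{(1+\gamma)k}$ for every $\gamma>0$.*

*Proof.* Center the ball at zero. By Johnson and Lindenstrauss (1984), there is a linear map $\Pi$ into $\mathbb R^m$, with $m\le C\log(2N)$, that preserves all distances among the points and the origin within a factor of two. The projected points lie in $[-2b,2b]^m$, and any two differ by at least $1/(2\sqrt m)$ in some coordinate.

Take a grid of thresholds $h$ across $[-2b,2b]$ with spacing $1/(4\sqrt m)$, shifted to avoid the coordinates of the projected points. There are at most $Cbm^{3/2}$ polynomials $(\Pi\Phi)_i-h$, and they realize at least $N$ distinct strict sign patterns.

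By Warren (1968), $s\ge k$ polynomials of degree at most $q$ in $k$ variables realize at most $(4eqs/k)^k$ strict sign patterns. Thus $N\le C(qb)^k\log^{3k/2}(2N)$. The result follows from $\log^{3k/2}(2N)\le CN^{\gamma/(1+\gamma)}$. □

We use two matrix facts.

* If $-P\preceq Q\preceq P$, then $\|Q\|_F\le\|P\|_F$, because $\operatorname{tr}\{(P-Q)(P+Q)\}\ge0$.
* For fixed $\lambda$, the matrices $S_{\mu\lambda}$, $\mu>0$, share an orthonormal eigenbasis, and their eigenvalues lie in $[0,1]$ and are nonincreasing in $\mu$. To see this, diagonalize $X^\top X$ and $\sum_j\lambda_jK_j$ by a common congruence. In particular, $\|(I-S_{\mu\lambda})\theta\|$ is nondecreasing in $\mu$.

*Step 1: removing one dimension.* Fix $\ell$ and put $\delta=1/(8\ell)$. Every $\lambda\in\Lambda$ can be written as
$$\lambda=\mu\big(u_1(1+\delta\xi_1),\dots,u_d(1+\delta\xi_d),1\big),$$
where $\mu\in[\lambda_{\min},\lambda_{\max}]$, $\xi\in[-1,1]^d$, and $u$ belongs to a geometric grid of size at most $(C\ell L)^d$. Write $S(\mu,u,\xi)$ for the smoother at such a point, whether or not the point lies in $\Lambda$. Comparing the matrices $H_\lambda$ gives
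$$(1+\delta)^{-1}S(\mu,u,0)\preceq S(\mu,u,\xi)\preceq(1-\delta)^{-1}S(\mu,u,0).\tag{6}$$
For $v\in\{1,\dots,\ell+1\}$, let $\mu_{u,v}$ be the smallest $\mu\in[\lambda_{\min},\lambda_{\max}]$ with $\|S(\mu,u,0)\|_F\le v$, when one exists. Call $\{S(\mu_{u,v},u,\xi):\xi\in[-1,1]^d\}$ a *cell*. There are at most $(\ell+1)(C\ell L)^d$ cells.

Suppose $S(\mu,u,\xi)$ has root risk less than $\ell$ at $\theta$. Let $v_0$ be its Frobenius norm, and let $v=\lceil v_0\rceil+1$. By (6), $\mu_{u,v}$ exists and is at most $\mu$. Replacing $\mu$ by $\mu_{u,v}$ does not increase the bias, and the new Frobenius norm is at most $v/(1-\delta)\le v_0+3$. So whenever $r(\theta)<\ell$, some cell contains a smoother whose bias at $\theta$ is less than $\ell$ and whose root risk is at most $\ell+3$.

*Step 2: polynomial approximation.* Fix a cell, and let $\lambda$ be its parameter at $\xi=0$. Put
$$F=XH_\lambda^{-1/2},\qquad\Omega(\xi)=\sum_{j\le d}\xi_j\lambda_jH_\lambda^{-1/2}K_jH_\lambda^{-1/2}.$$
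Then $\|F\|_{\rm op}\le1$ and $\|\Omega(\xi)\|_{\rm op}\le\|\xi\|_\infty$. The members of the cell are
$$S(\xi)=F\{I+\delta\Omega(\xi)\}^{-1}F^\top=\sum_{k\ge0}(-\delta)^kF\,\Omega(\xi)^kF^\top.\tag{7}$$
Let $S^q(\xi)$ be the sum of the terms with $k\le q=\lceil B\rceil$. Then $\|S(\xi)-S^q(\xi)\|_{\rm op}\le8^{-q}\le1/R$. Also $\|FF^\top\|_F\le\ell+1$, so the resolvent identity and the first matrix fact give
$$\|S(\xi)-S(\xi')\|_F\le\frac{\delta(\ell+1)}{(1-\delta)^2}\|\xi-\xi'\|_\infty\le\|\xi-\xi'\|.\tag{8}$$

*Step 3: the list.* Given $\theta_0$ and $\rho$, let
$$f(\xi)=(I-S^q(\xi))\theta_0,\qquad\Phi(\xi)=(\rho\xi,f(\xi)).$$
Suppose $\|\theta-\theta_0\|\le\rho$, and $S(\xi)$ is the smoother found for $\theta$ in Step 1. Then $\|f(\xi)\|\le\ell+\rho+1$, so $\Phi(\xi)$ lies in the ball of radius $b=\rho\sqrt d+\ell+\rho+1$ about zero.

Choose a maximal 1-separated set of points $\Phi(\xi')$ in this ball, with $\xi'\in[-1,1]^d$. By Lemma 5 it has at most $C(qb)^{(1+\gamma)d}$ members. For each of them, add to the list the estimator
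$$y\mapsto\theta_0-f(\xi')+S(\xi')(y-\theta_0).$$
Take $\xi'$ with $\|\Phi(\xi)-\Phi(\xi')\|\le1$, and compare this estimator with
$$S(\xi)y=\theta_0-(I-S(\xi))\theta_0+S(\xi)(y-\theta_0).$$
The constant terms differ by at most 2. By (8), the last terms differ in root mean square by at most $\rho^{-1}\sqrt{\rho^2+1}\le2$. The listed estimator therefore has root risk at most $\ell+7$. Taking the union of the lists over all cells proves the lemma. □

### Proof of Lemma 3

Let $W=\lfloor\log n/\log\log n\rfloor$, so that $e^{CW}=n^{o(1)}$, and let $L_0=\lfloor\min(L,W)\rfloor$. Let $u_1,\dots,u_M$ be the points of the grid $\{1/W,2/W,\dots,L_0\}^d$. Then $M=(L_0W)^d\le W^{2d}$, and $\log M\sim d\log(L\log n)$.

*Step 1: rational interpolation with small coefficients.* We find points $z_1,\dots,z_N\in\mathbb R^d$, with $N\le M(M+1)$, and an $M\times N$ matrix $\Psi$, with entries bounded by $e^{CW}$, such that
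$$\sum_{i=1}^N\frac{\Psi_{bi}}{Q_{ai}}=\mathbf 1\{a=b\},\qquad\text{where }Q_{ai}=1+\sum_{j=1}^de^{u_{aj}-z_{ij}}.\tag{9}$$

Consider the kernel
$$\kappa(u)=\frac{\exp(J^{-1}\sum_{j\le d}u_j)}{1+\sum_{j\le d}e^{u_j}}.$$
The mean of the $J$ numbers $u_1,\dots,u_d,0$ falls short of their maximum by at least $\|u\|_\infty/J$. Hence $\kappa(u)\le e^{-\|u\|_\infty/J}$. After the substitution $v_j=e^{u_j}$, Dirichlet's integral gives
$$\int_{\mathbb R^d}\kappa(u)e^{i\langle\omega,u\rangle}du=\Gamma\Big(\frac1J-i\sum_{j}\omega_j\Big)\prod_{j=1}^d\Gamma\Big(\frac1J+i\omega_j\Big).$$
The gamma function has no zeros. By Stirling's formula, this transform therefore has modulus at least $e^{-C_1W}$ on $[-\pi W,\pi W]^d$.

For a unit vector $h\in\mathbb R^M$, let $F_h(z)=\sum_ah_a\kappa(u_a-z)$. The exponentials $e^{i\langle\omega,u_a\rangle}$ are orthogonal on $[-\pi W,\pi W]^d$, so Plancherel's theorem gives
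$$\int F_h^2\ge W^de^{-2C_1W}\ge e^{-2C_1W}.$$
We also have $|F_h(z)|\le\sqrt M\,e^{-(\|z\|_\infty-W)/J}$. For a large constant $C_2$, the integral of $F_h^2$ outside the cube $\mathcal Z=[-C_2W,C_2W]^d$ is thus at most $\frac12e^{-2C_1W}$. It follows that $\max_{\mathcal Z}|F_h|\ge e^{-CW}$ for every unit vector $h$.

This maximum is the support function of the compact convex hull of the vectors $\pm(\kappa(u_a-z))_{a\le M}$, $z\in\mathcal Z$. The hull therefore contains $e^{-CW}$ times each coordinate vector. By Carathéodory's theorem, each of these $M$ vectors is a convex combination of at most $M+1$ generators. We obtain points $z_i\in\mathcal Z$ and coefficients $|\Psi'_{bi}|\le e^{CW}$ with
$$\sum_i\Psi'_{bi}\,\kappa(u_a-z_i)=\mathbf 1\{a=b\}.$$
Then $\Psi_{bi}=\Psi'_{bi}\exp\{J^{-1}\sum_j(u_{bj}-z_{ij})\}$ satisfies (9) and is bounded by $e^{CW}$.

*Step 2: the problem.* Let $\beta=(\beta_0,\beta_1,\dots,\beta_N)$ and $\nu=n^{1/4}$. Define
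$$X\beta=\big(R\beta_0/2,\ \ t\Psi\beta_{1:N},\ \ 0\big)\in\mathbb R\times\mathbb R^M\times\mathbb R^{n-M-1},$$
$$\beta^\top K_j\beta=\frac{\nu}{\lambda_{\min}}\sum_{i=1}^Ne^{-z_{ij}}\beta_i^2\quad(j\le d),\qquad\beta^\top K_J\beta=\frac{\nu}{\lambda_{\min}}\sum_{i=1}^N(\beta_i-\beta_0)^2.$$
Let $\theta_0=(R/2,0,0)$, and let $e_a$ be the $a$th coordinate vector of the middle block. For large $n$, $R/2\le\|\theta_a\|\le R$.

*Step 3: the oracle.* For the signal $\theta_a$, take
$$\lambda=\lambda_{\min}(e^{u_{a1}},\dots,e^{u_{ad}},1)\in\Lambda.$$
Put $\zeta_i=\beta_i-\beta_0/Q_{ai}$. Completing the square gives
$$\sum_j\lambda_j\beta^\top K_j\beta=\nu\Big(c_a\beta_0^2+\sum_iQ_{ai}\zeta_i^2\Big),\qquad c_a=\sum_i(1-Q_{ai}^{-1})\in(0,N).$$
By (9), $X\beta=\beta_0\theta_a+(0,t\Psi\zeta,0)$. In particular, $\theta_a$ lies in the range of $X$.

The Woodbury identity, applied in the coordinates $(\beta_0,\zeta)$, gives
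$$I-S_\lambda=(I+\Sigma+\Xi)^{-1},\qquad\Sigma=\frac{\theta_a\theta_a^\top}{\nu c_a}.$$
Here $\Xi$ equals $t^2\nu^{-1}\Psi\operatorname{diag}(Q_{ai}^{-1})\Psi^\top$ on the middle block and is zero elsewhere. Thus $\|\Xi\|_F\le t^2\|\Psi\|_F^2/\nu\le n^{-1/4+o(1)}$.

By the resolvent identity,
$$I-S_\lambda=\{I-(I+\Sigma+\Xi)^{-1}\Xi\}(I+\Sigma)^{-1}.$$
Since $\Sigma$ has rank one and $R\asymp\sqrt n$, we conclude that
$$\|S_\lambda\|_F\le1+\|\Xi\|_F,\qquad\|(I-S_\lambda)\theta_a\|\le(1+\|\Xi\|_F)\frac{\nu c_a}{\|\theta_a\|}\le n^{-1/4+o(1)}.$$
Both bounds are uniform in $a$. □

### Proof of Lemma 4

In a diagonal problem the matrices $S_\lambda$ share an orthonormal eigenbasis. Apart from eigenvalues that vanish for all $\lambda$, there are at most $n$ eigenvalues, of the form
$$s_i(\lambda)=\frac1{1+\langle\lambda,k_i\rangle},\qquad k_i\in[0,\infty)^J.$$
The lists below do not depend on $\theta_0$ or $\rho$.

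*Boxes.* Use the cells from Step 1 of the proof of Lemma 2. Moving from $\xi$ to $0$ multiplies each $s_i$ and each $1-s_i$ by at most $(1-\delta)^{-1}$. So if $r(\theta)<\ell$, the center of some cell has root risk at most $(\ell+3)/(1-\delta)\le\ell+4$. The centers form the list.

*Unrestricted range.* We use the shallow packing lemma (Ezra, 2014, Corollary 4.1; Dutta, Ezra and Ghosh, 2016), which says the following. Take $N$ points in $\mathbb R^J$ and integers $1\le h\le k\le N$. Consider a family of subsets cut off by halfspaces, each of size at most $k$, whose pairwise symmetric differences have size greater than $h$. Then the family has at most $C_JN^{\lfloor J/2\rfloor}k^{\lceil J/2\rceil}/h^J$ members. Repeated points are allowed, since subsets of a finite set cut off by halfspaces persist under small perturbations.

Now let $\delta=1/(4\ell)$. Consider a finite set of parameters $\lambda$, each with $\sum_is_i(\lambda)^2\le\ell^2$, such that every pair satisfies $\sum_i|s_i(\lambda)^2-s_i(\lambda')^2|>\delta^2$. For a large integer $m$, put
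$$Z_\lambda=\{(i,v):v\in\{1,\dots,m-1\},\ v/m<s_i(\lambda)^2\}.$$
Identify $(i,v)$ with the point $k_i/(\sqrt{m/v}-1)$. Then $Z_\lambda$ is cut off by the halfspace $\langle\lambda,\cdot\rangle<1$, and $|Z_\lambda|\le m\ell^2$. For large $m$, all the symmetric differences have size greater than $m\delta^2/2$. The shallow packing lemma shows that there are at most $Cn^{\lfloor J/2\rfloor}\ell^{C}$ parameters in our set. Choose a maximal such set.

Suppose the smoother with eigenvalues $s$ has root risk less than $\ell$ at $\theta$. By maximality, some member of the set has eigenvalues $s'$ with
$$\|s-s'\|^2\le\sum_i|s_i^2-s_i'^2|\le\delta^2.$$
Put $s_i''=\min\{1,(1+4\delta)s_i'\}$. If $s_i\ge1/2$, then $s_i'\ge1/4$, and so $s_i''\ge s_i$. If $s_i<1/2$, then $1-s_i''\le1-s_i+\delta\le(1+2\delta)(1-s_i)$. Finally, $\|s''\|\le(1+4\delta)(\|s\|+\delta)$. The smoother with eigenvalues $s''$ therefore has root risk at most $(1+4\delta)(\ell+\delta)\le\ell+2$. These smoothers form the list. □

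### Proof of Theorems 1 and 2

Theorem 2 follows from Lemmas 1, 2 and 4, with $\gamma$ and the $\eta$ of Lemma 1 taken small enough. The upper bounds in Theorem 1 follow because $B\asymp\log n$ and $\eta$ can be any small number below $A-1$.

For the lower bounds we use a version of the classical bound for a single spike (compare Donoho and Johnstone, 1994).

**Lemma 6.** *Fix $\gamma\in(0,1)$. Let $e_1,\dots,e_M$ be orthonormal, let $t^2=2(1-\gamma)\log M$, and let $\theta_a=\theta_0+te_a$. Draw $a$ uniformly and let $y\sim N(\theta_a,I)$. Then as $M\to\infty$, uniformly over all randomized estimators,*
$$\Pr\left\{\|\hat\theta-\theta_a\|>(1-\gamma)\sqrt{2\log M}\right\}\to1.$$

*Proof.* Let $E_a$ be the event $\|\hat\theta-\theta_a\|^2\le(1-\gamma)t^2$. On $E_a$, the vector $h=\hat\theta-\theta_0$ is nonzero and satisfies $\langle h,e_a\rangle^2\ge\gamma\|h\|^2$. So at most $1/\gamma$ of these events occur at once.

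Under $\theta_a$, the log likelihood ratio of $\theta_a$ to $\theta_0$ is $N(t^2/2,t^2)$. It exceeds $(1-\gamma/2)\log M$ with probability $o(1)$. Hence
$$\frac1M\sum_a\Pr\nolimits_{\theta_a}(E_a)\le o(1)+M^{-\gamma/2}\sum_a\Pr\nolimits_{\theta_0}(E_a)\le o(1)+\frac{M^{-\gamma/2}}{\gamma}.\qquad\square$$

*(a)* Apply Lemma 6 to the problem of Lemma 3. This gives
$$\Delta_n\ge(1-\gamma-o(1))\sqrt{2\log M}-A(1+o(1)),$$
and $\gamma$ is arbitrary.

*(b)* Let $m=\lfloor L/(2J\log L)\rfloor$. Let $X$ have $M=m^d$ orthonormal columns $e_\alpha$, indexed by the vectors $\alpha\in\mathbb Z^J$ with $\alpha_1,\dots,\alpha_d\in\{1,\dots,m\}$ and $\sum_j\alpha_j=Jm$. Put
$$K_j=\lambda_{\max}^{-1}\operatorname{diag}_\alpha(L^{2\alpha_j-1}).$$
For the signal $te_{\alpha^*}$, with $t$ as in Lemma 6, take $\lambda_j=\lambda_{\max}L^{-2\alpha_j^*}$. This lies in the box because $1\le\alpha_j^*\le Jm$.

The total penalty on coordinate $\alpha$ is $\sum_jL^{2(\alpha_j-\alpha^*_j)-1}$. At $\alpha^*$ it equals $J/L$, so the bias is at most $tJ/L=o(1)$. Every other $\alpha$ has $h=\max_j(\alpha_j-\alpha_j^*)\ge1$, and its eigenvalue in $S_\lambda$ is at most $L^{-h}$. At most $(Jh+1)^J$ indices share a given $h$. Therefore
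$$\|S_\lambda\|_F^2\le1+\sum_{h\ge1}(Jh+1)^JL^{-2h}=1+o(1).$$
Since $\log M\sim d\log L$, Lemma 6 gives the bound as in (a).

*(c)* Let $k=\lfloor J/2\rfloor$ and $m=\lfloor n/k\rfloor$. Let $X$ have orthonormal columns $e_{b,i}$, for $b\le k$ and $i\le m$. Let $K_{2b-1}$ and $K_{2b}$ be diagonal, with entries $n^{-2i}$ and $n^{2i}$ respectively at $(b,i)$, and zero outside block $b$. If $J$ is odd, let $K_J=0$.

Consider the signals $\theta=t\sum_be_{b,a_b}$ with $t^2=2(1-\gamma)\log m$. Take $\lambda_{2b-1}=n^{2a_b-1}$ and $\lambda_{2b}=n^{-2a_b-1}$. The total penalty is $2/n$ on the support of $\theta$ and at least $n$ elsewhere. Thus $r(\theta)\le\sqrt k+o(1)$.

Draw the $a_b$ independently and uniformly. Lemma 6 applies to each block, with the other blocks acting as independent randomization. With probability tending to one, the total squared error exceeds $2k(1-\gamma)^2\log m$. This proves (c). □

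### Proof of Corollary 1

*(i)* Work in units of $\sigma$. Condition on training data with $\|y_T\|\le n$, an event whose probability tends to one. The vector of validation predictions is $f_\lambda=X_VH_\lambda^{-1}X_T^\top y_T$, where $H_\lambda$ is computed on $T$. By (3), $\|X_VH_\lambda^{-1/2}\|_{\rm op}\le n^C$, and so $\|f_\lambda\|\le n^C$.

Cover $\Lambda$ by $O(\log^Jn)$ sets $\{(\lambda_j(1+\xi_j/2))_j:\xi\in[-1,1]^J\}$ with centers in $\Lambda$. On each set, a Neumann series as in (7) approximates $f_\lambda$ to within $1/n$ by a polynomial of degree $O(\log n)$.

Let $\tilde f$ be the oracle prediction vector. By Lemma 5, for $b\ge1$ and $4/n\le u\le b$, the set $\{f_\lambda:\|f_\lambda-\tilde f\|\le b\}$ has metric entropy at most $C\log\log n+C\log(b/u)$ at scale $u$. Chaining down to scale $4/n$ gives
$$\mathbb E\sup_{\|f_\lambda-\tilde f\|\le b}\langle\epsilon_V,f_\lambda-\tilde f\rangle\le Cb\sqrt{\log\log n}.$$
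By Gaussian concentration, the supremum exceeds its mean by more than $2b\sqrt{\log\log n}$ with probability at most $(\log n)^{-2}$. Take a union bound over the $O(\log n)$ dyadic values of $b$ in $[1,n^C]$. With probability tending to one,
$$\langle\epsilon_V,f_\lambda-\tilde f\rangle\le\tau(1+\|f_\lambda-\tilde f\|)\quad\text{for all }\lambda\in\Lambda,\qquad\tau=C\sqrt{\log\log n}.$$
Let $\hat e$ and $\tilde e$ be the Euclidean errors of $f_{\hat\lambda}$ and $\tilde f$. The definition of $\hat\lambda$ gives $\hat e^2\le\tilde e^2+2\tau(1+\hat e+\tilde e)$, and hence $\hat e\le\tilde e+2\tau+1$. Multiplying by $\sigma/\sqrt{n_V}$ proves (i).

*(ii)* Use the problem of Lemma 3 with sample size $n_T$, and give $V$ the same covariates as $T$. Then (3) holds and $\log M\sim2(J-1)\log\log n$. The average of the two response vectors is sufficient and has covariance $I/2$.

Take $t^2=(1-\gamma/2)\log M$. By Lemma 6, rescaled, for every estimator there is an $a$ at which its error exceeds $(1-\gamma/2)\sqrt{\log M}$ with probability tending to one. By Lemma 3, the oracle error is $O_P(1)$. Multiplying by $\sigma/\sqrt{n_V}$ gives the claim.

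The ridge term replaces $S_\lambda$ by $S_\lambda(I+\omega S_\lambda)^{-1}$, where $\omega=w\sum_j\lambda_j$. This does not increase the variance, and it adds at most $\omega R$ to the bias. For the parameters used in Lemma 3, $\omega R\le n^{1/2-\tau_{\min}+o(1)}$, which tends to zero when $\tau_{\min}>1/2$. □
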